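# Minimax rates for U-nets in inverse problems with unknown operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-Hölder function on $[0,1]^d$ from its image under an unknown $\beta$-smoothing operator, observed at noise level $\sigma$. The operator is accessible through $N$ training pairs whose signals follow an arbitrary distribution. For simplified U-nets, del Álamo stated a risk bound whose training term is $N^{-s/(2s+2\beta+3d/2)}(\log N)^3$, and left its optimality open. We show that empirical risk minimization over stable networks with the same architecture attains
$$\sigma^{4s/(2s+2\beta+d)}+N^{-\min\{1,\,2s/d\}},$$
with a factor $\log N$ in the second term only if $s=d/2$. A penalized version needs no knowledge of $s$ or $\beta$. For del Álamo's operators this rate is minimax if $s>d/2$, and minimax up to a power of $\log(eN/\sigma)$ otherwise. With a dense first layer, the rate extends to operators without translation invariance, and on that class it is minimax for all $s$, $\sigma$ and $N$. We also show that a risk minimizer in the original, unconstrained network class can have diverging risk. The main tool is a sharp comparison of empirical and population norms that is uniform over all linear contractions.

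## 1. Introduction

Suppose that a signal $f$ is observed indirectly through
$$dY(x)=Tf(x)\,dx+\sigma\,dW(x),\qquad x\in\mathbb M, \tag{1}$$
where $\mathbb M\subset\mathbb R^d$ is bounded, $W$ is white noise and $\sigma\in(0,1)$ is known. The signal lies in the set $\mathcal C^s_L$ of functions on $\mathbb R^d$ that are supported in $Q=[0,1]^d$ and have $s$-Hölder norm at most $L$. The linear operator $T$ is unknown. In its place we are given pairs $(f_i,Y_i)$ with
$$dY_i(x)=Tf_i(x)\,dx+\sigma\,dW_i(x),\qquad x\in\mathbb M,\quad i=1,\dots,N. \tag{2}$$
The signals $f,f_1,\dots,f_N$ have a common unknown distribution $\Pi$ on $\mathcal C^s_L$, and all signals and noises are independent.

Del Álamo [9] proposed to solve this problem by minimizing the empirical risk over simplified U-nets (SU-nets). For translation invariant $\beta$-smoothing operators, Theorem 1 of [9] states that an approximate minimizer $\hat F$ satisfies
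$$\mathbb E\|\hat F(Y)-f\|_{L^2}^2\le C\max\Big\{\sigma^{\frac{4s}{2s+2\beta+d}},\;N^{-\frac{s}{2s+2\beta+3d/2}}(\log N)^3\Big\}. \tag{3}$$
The first term is the minimax rate for a known operator. In Remark 9 of [9], the second term is suspected to be suboptimal.

We show that the price of not knowing the operator is
$$r_N:=\frac1N\sum_{k=1}^Nk^{-2s/d}\asymp\begin{cases}N^{-1},&s>d/2,\\ N^{-1}\log(eN),&s=d/2,\\ N^{-2s/d},&s<d/2.\end{cases} \tag{4}$$
More precisely, SU-nets trained under a stability constraint satisfy
$$\mathbb E\|\hat F(Y)-f\|_{L^2}^2\le C\Big(\sigma^{\frac{4s}{2s+2\beta+d}}+r_N\Big), \tag{5}$$
and no method improves either exponent.

The exponent of $N$ in (5) is always more than twice that in (3), and it does not depend on the ill-posedness $\beta$. For $s\ne d/2$, the known-operator rate is reached once
$$N\ge\sigma^{-2\max\{2s,d\}/(2s+2\beta+d)}.$$
This threshold is below $\sigma^{-2}$, whereas the threshold in (3) is above $\sigma^{-4}$. For example, if $d=s=2$ and $\beta=1$, the training term drops from $N^{-2/9}(\log N)^3$ to $N^{-1}$, and the threshold drops from about $\sigma^{-9/2}$ to $\sigma^{-1}$.

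### 1.1. Inverse problems with unknown operator

The statistical theory begins with Efromovich and Koltchinskii [11], whose training signals form an orthonormal system. Cavalier and Hengartner [6] observe noisy eigenvalues, and Hoffmann and Reiß [14] observe the whole operator in additive noise. Every relevant direction of the operator is probed in these models.

In model (2), some directions may be probed weakly or never. Our lower bounds show that $r_N$ is caused by signals that are missing from the training set. To our knowledge, (3) is the only earlier rate for this model with arbitrary $\Pi$.

### 1.2. Why stable networks

The class in [9] bounds the $\ell^2$ norm of each filter. The proof of Proposition 10 there treats this as a bound on the norm of the corresponding layer. However, a convolution can have a much larger operator norm than its filter has $\ell^2$ norm, and the excess compounds over the layers. Proposition 1 below shows that (3) in fact fails for some risk minimizers in that class.

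We therefore keep the architecture and constrain the operator norms of the layers, an idea familiar from Parseval networks [8]. All filters that are trained in [9] remain trainable. As in [9], the class is designed to contain the wavelet-vaguelette inversion of Donoho [10].

### 1.3. Literature on learned reconstruction

Alberti et al. [1] prove excess risk bounds of order $N^{-1/2}$ for learning a Tikhonov regularizer when the operator is known. Ratti [18] gives sample error estimates for more general learned methods. Buskulic et al. [5] study linear reconstruction with a random operator in finite dimensions. Their sampling error is of order $1/N$, with a factor that depends on the dimension and the conditioning.

A separate line of work estimates the forward operator. It uses Gaussian inputs [7], or source conditions relating the operator to the input distribution [17]. None of these results yields (5), whose constant is uniform in $\Pi$, $\sigma$ and the resolution.

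That a small empirical risk allows rates faster than $N^{-1/2}$ is a known principle in learning theory [19]. Our form of it, Proposition 4, draws on two classical devices. One is the Lyapunov equation of Bures–Wasserstein geometry [4]. The other is the log-determinant potential from sequential regression [2].

### 1.4. Contributions

Theorem 1 proves (5). It also covers operators that lack translation invariance or an exact vaguelette system on $\mathbb R^d$, an extension raised in Section 3 of [9]. Theorem 2 adapts to $s$, $L$ and $\beta$ without loss. Theorem 3 gives the lower bounds.

### 1.5. Organization of the paper

Section 2 contains the definitions, the results and the reduction of the upper bounds to three propositions. Section 3 discusses what remains open. Section 4 contains the remaining proofs.

## 2. Results

### 2.1. Assumptions

Functions are real valued. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$ and for operator norms, and $|\cdot|$ for Euclidean and $\ell^2$ norms. The $H^t(\mathbb R^d)$ norm is defined by the Fourier weight $\langle\xi\rangle^t=(1+|\xi|^2)^{t/2}$. White noise on $\mathbb M$, extended by zero, is regarded as a random element of $H^{-d}$.

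Fix $s,L,a_1,a_2>0$, $\beta\ge0$ and an integer $R>\max\{s,\beta+d\}$. Fix a tensor Daubechies basis with $R$ continuous derivatives and $M\ge R$ vanishing moments. Its father wavelet $\varphi$ has support $[0,2M-1]^d$. Put
$$\varphi_{J,k}=2^{Jd/2}\varphi(2^J\cdot-k),\qquad\Gamma_J=\{0,\dots,2^J-1\}^d.$$
Let $P_J$ be the orthogonal projection onto $V_J=\operatorname{span}\{\varphi_{J,k}:k\in\Gamma_J\}$. Constants $c,C>0$ may depend on the fixed quantities, on $\mathbb M$ and on the filter size $S$ below. They never depend on $\sigma$, $N$, $J$, $T$ or $\Pi$.

We use the Jackson and Bernstein inequalities (see [12, Chapter 4]):
$$\|f-P_Jf\|\le C2^{-Js}\quad(f\in\mathcal C^s_L),\qquad\|p\|_{H^t}\le C_\varphi2^{Jt}\|p\|\quad(p\in V_J,\ 0\le t\le R). \tag{6}$$
The first is usually stated with all $k\in\mathbb Z^d$, and restricting to $\Gamma_J$ changes only the constant. Indeed, if $k\notin\Gamma_J$, the support of $\varphi_{J,k}$ contains a point outside $(0,1)^d$. Taylor's formula then gives $|\langle f,\varphi_{J,k}\rangle|\le C2^{-J(s+d/2)}$, and at most $C2^{Jd}$ of these coefficients are nonzero.

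Set $A=C_\varphi/a_1$, where $C_\varphi\ge1$.

**Definition 1** (Stable family). Let $J\ge1$ and $b\ge0$. A family $(\psi_k)_{k\in\Gamma_J}\subset H^d$ of functions supported in $\mathbb M$ is *$(J,b)$-stable* if
$$\Big\|\sum_kz_k\psi_k\Big\|_{H^t}\le A\,2^{J(t+b)}|z|\qquad\text{for all }z\in\mathbb R^{\Gamma_J} \tag{7}$$
holds for $t=-b$ and $t=d$. By Hölder's inequality, it then holds for all $t\in[-b,d]$. The family is *convolutional* if $\psi_k=\psi_0(\cdot-k2^{-J})$.

**Definition 2** (Classes of operators). The class $\mathcal T$ consists of the bounded linear operators $T$ on $L^2(\mathbb R^d)$ with the following properties.

(i) $\|T^*h\|\le a_2\|h\|_{H^{-\beta}}$ for all $h\in L^2$.

(ii) For every $J\ge1$ there is a $(J,\beta)$-stable family such that
$$\langle Tg,\psi_k\rangle=\langle g,\varphi_{J,k}\rangle\qquad\text{for all }k\in\Gamma_J\text{ and all }g\in L^2\text{ supported in }Q. \tag{8}$$

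The class $\mathcal T_0$ consists of the bounded translation invariant operators such that
$$a_1\|h\|_{H^{t-\beta}}\le\|T^*h\|_{H^t}\le a_2\|h\|_{H^{t-\beta}}\qquad(h\in L^2,\ t\ge0), \tag{9}$$
and such that, for all $J\ge1$ and $k\in\Gamma_J$, some $\psi_{J,k}\in L^2$ supported in $\mathbb M$ solves $T^*\psi_{J,k}=\varphi_{J,k}$. The norms in (9) may be infinite.

Thus $\mathcal T_0$ is the class of Definition 1 and Assumption 1 in [9], for our wavelet and with $C_{\mathcal T}=a_2$. In [9] the order of the wavelet grows with $J$. Here it stays fixed.

**Lemma 1.** *We have $\mathcal T_0\subset\mathcal T$. For $T\in\mathcal T_0$, the family in (8) can be taken convolutional.*

*Proof.* Property (i) is part of (9). If $h=\sum z_k\psi_{J,k}$, then $T^*h\in V_J$ has norm $|z|$. The lower bound in (9) with $t=0$ and $t=\beta+d$, together with (6), gives (7). The $\psi_{J,k}$ are translates of each other because $T^*$ is injective and commutes with translations. □

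**Example 1** (Spatially varying blur). Suppose that $Q$ lies in the interior of $\mathbb M$. Let $T$ be a uniformly elliptic pseudodifferential operator with symbol in $S^{-\beta}_{1,0}$, and assume that no nonzero distribution $g$ supported in $Q$ has $Tg=0$ near $Q$. By elliptic regularity, this holds whenever $T$ is strictly positive. Then $T\in\mathcal T$ for suitable $a_1,a_2$.

To verify this we use the standard calculus [15, Section 18.1], which gives (i) directly. Let $B$ be a parametrix, and let $\chi$ be a smooth cutoff supported in $\mathbb M$ and equal to one near $Q$. For $g$ supported in $Q$ we have $B\chi Tg=g+Kg$, with $K$ of order $-\infty$. Hence
$$\|g\|_{H^{-\beta-d}}\le C\|\chi Tg\|_{H^{-d}}+C\|g\|_{H^{-\beta-d-1}}.$$
Rellich's theorem and injectivity allow us to drop the last term. So $\chi T$, restricted to such $g$, has a bounded left inverse $B_0:H^{-d}\to H^{-\beta-d}$. The operator $U=(B-KB_0)\chi$ satisfies $UTg=g$, and it is bounded $H^\beta\to L^2$ and $H^{-d}\to H^{-\beta-d}$. Therefore the real parts of $U^*\varphi_{J,k}$ satisfy (7) and (8).

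### 2.2. Formalization of stable SU-nets

Sequences are indexed by $\mathbb Z^d$ and extended by zero. Filters are supported in $\{-S,\dots,S\}^d$, where $S$ is fixed and large enough to accommodate the Daubechies filters. Down- and upsampled convolutions are
$$(\gamma*_\downarrow x)_k=\sum_l\gamma_lx_{2k-l},\qquad(\gamma*_\uparrow x)_k=\sum_l\gamma_{2l-k}x_l.$$
The following is the architecture of [9], except that we also allow a dense first layer.

**Definition 3** (SU-net). An SU-net of depth $J$ has first-layer functions $(\psi_k)_{k\in\Gamma_J}$, filters $\gamma^{j,e},\tilde\gamma^{j,e}$ and thresholds $\tau_j\ge0$, for $0\le j<J$ and $0\le e<2^d$. It acts on $y\in H^{-d}$ as follows.

- First layer: $c^{J,0}_k=\langle y,\psi_k\rangle$ for $k\in\Gamma_J$.
- Contracting path: $c^{j,e}=\gamma^{j,e}*_\downarrow c^{j+1,0}$.
- Activation: $\bar c^{0,0}=c^{0,0}$, and $\bar c^{j,e}_k=(c^{j,e}_k-\tau_j)_+-(-c^{j,e}_k-\tau_j)_+$ for $e\neq0$.
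- Expanding path: $\bar c^{j+1,0}=\sum_e\tilde\gamma^{j,e}*_\uparrow\bar c^{j,e}$.
- Last layer: $F(y)=\sum_{k\in\Gamma_J}\bar c^{J,0}_k\varphi_{J,k}$.

**Definition 4** (Class of networks). For $J\ge1$ and $b\ge0$, put
$$v_{J,b}=\sigma^2A^22^{J(2b+d)}.$$
The class $\mathcal S_{J,b}$ consists of the SU-nets of depth $J$ with the following properties.

1. The first layer is $(J,b)$-stable.
2. For each $j$, the maps $x\mapsto(\gamma^{j,e}*_\downarrow x)_e$ and $(x^e)_e\mapsto\sum_e\tilde\gamma^{j,e}*_\uparrow x^e$ have $\ell^2$ operator norm at most one.
3. The thresholds satisfy $\sum_j2^{jd}\tau_j^2\le v_{J,b}$.

We write $\mathcal S^{\rm c}_{J,b}$ for the subclass with a convolutional first layer.

All three constraints are convex. The third allows, in particular, all thresholds $\tau_j\le\sigma A2^{Jb}$.

### 2.3. Main results

Define the risk and the empirical risk by
$$\mathcal R(F)=\mathbb E_{f,W}\|F(Y)-f\|^2,\qquad\mathcal R_N(F)=\frac1N\sum_{i=1}^N\|F(Y_i)-f_i\|^2.$$
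Trained networks are understood to be measurable functions of the training data.

**Theorem 1.** *Let $N\ge1$, $\sigma\in(0,1)$, $\rho\ge0$ and $J=\lceil(2s+2\beta+d)^{-1}\log_2\sigma^{-2}\rceil$. Suppose that $\hat F\in\mathcal S_{J,\beta}$ satisfies $\mathcal R_N(\hat F)\le\inf_{\mathcal S_{J,\beta}}\mathcal R_N+\rho$. Then, for every $T\in\mathcal T$ and every distribution $\Pi$ on $\mathcal C^s_L$,*
$$\mathbb E\|\hat F(Y)-f\|^2\le C\Big(\sigma^{\frac{4s}{2s+2\beta+d}}+r_N+\rho\Big).$$
*For $T\in\mathcal T_0$, the same holds with $\mathcal S^{\rm c}_{J,\beta}$ in place of $\mathcal S_{J,\beta}$.*

If the operator is unknown, its degree of smoothing is often unknown too. We select the degree and the depth by a variance penalty, in the tradition of [3].

**Theorem 2** (Adaptation). *Suppose that $\hat J\ge1$, $\hat b\ge0$ and $\hat F\in\mathcal S_{\hat J,\hat b}$ satisfy*
$$\mathcal R_N(\hat F)+v_{\hat J,\hat b}\le\mathcal R_N(F)+2v_{J,b}\qquad\text{for all }J\ge1,\ b\ge0,\ F\in\mathcal S_{J,b}. \tag{10}$$
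*Then, for every $T\in\mathcal T$ and every $\Pi$ on $\mathcal C^s_L$,*
$$\mathbb E\|\hat F(Y)-f\|^2\le C\inf_{J\ge1}\Big\{\mathbb E_f\|f-P_Jf\|^2+\sigma^22^{J(2\beta+d)}\Big\}+Cr_N.$$
*In particular, (5) holds. For $T\in\mathcal T_0$, the same is true with the convolutional classes.*

**Remark 1.** Rule (10) uses only $\sigma$, $a_1$, $\mathbb M$ and the fixed architecture. It is satisfied by any network that minimizes $\mathcal R_N(F)+v_{J,b}$ to within $\sigma^2A^2$. Such a network can be chosen measurably from a countable dense set of parameters.

Both proofs remain valid if the inner filters are frozen at the Daubechies filters and the thresholds at zero. Training is then a convex problem for each $(J,b)$.

For a class $\mathcal U$ of operators, let
$$\mathcal R^*(\mathcal U)=\inf_{\hat f}\ \sup_{T\in\mathcal U,\ \Pi}\mathbb E\|\hat f-f\|^2,$$
where $\hat f$ ranges over all measurable functions of $Y$ and the training data.

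We say that $\mathcal T_0$ *has slack* if one of its elements satisfies the defining conditions with constants $a_1'>a_1$ and $a_2'<a_2$, and with a window $\mathbb M'$ such that $\mathbb M'+[-\delta,\delta]^d\subset\mathbb M$ for some $\delta>0$.

**Theorem 3** (Lower bounds). *Assume that $\mathcal T_0\ne\emptyset$. For all $N\ge1$ and $\sigma\in(0,1)$:*

*(a) $\mathcal R^*(\mathcal T)\ge c\big(\sigma^{\frac{4s}{2s+2\beta+d}}+r_N\big)$.*

*(b) $\mathcal R^*(\mathcal T_0)\ge c\big(\sigma^{\frac{4s}{2s+2\beta+d}}+N^{-1}\big)$.*

*(c) If $\mathcal T_0$ has slack, then also $\mathcal R^*(\mathcal T_0)\ge c\,N^{-2s/d}\big(\log(eN/\sigma)\big)^{-2s}$.*

Thus (5) is the exact minimax order on $\mathcal T$ for every $s>0$, and on $\mathcal T_0$ for $s>d/2$. On $\mathcal T_0$ with $s\le d/2$, a logarithmic gap remains.

**Remark 2.** For every $\beta\ge0$, the class $\mathcal T_0$ has slack once $1/a_1$, $a_2$ and $\mathbb M$ are large enough. To see this, take an even nonzero $\kappa\in C_c^\infty$ with $\hat\kappa\ge0$, and put $u=\hat\kappa*\langle\cdot\rangle^\beta$. Peetre's inequality gives $u\asymp\langle\xi\rangle^\beta$, and $u$ is the Fourier transform of a compactly supported distribution. The multiplier $1/u$ therefore satisfies (9), and its vaguelettes are supported in a fixed bounded set.

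The next result explains why the network class had to be modified.

**Proposition 1** (Unconstrained training can fail). *Let $d=1$, $\beta=0$, $a_1=1$, $T=I$, $\mathbb M=[-1,2]$ and $\sigma=1/N$. Let $\mathcal F_J$ be the network class of [9], with the parameters prescribed in Theorem 1 there. There are distributions $\Pi_N$ on $\mathcal C^s_L$ and approximately trained networks $\hat F\in\mathcal F_J$, in the sense of [9], whose expected risk tends to infinity as $N\to\infty$.*

### 2.4. Structure of the proof

Two random variables control all the network classes simultaneously. The first depends only on the training signals:
$$\Delta=\sup_{\|K\|\le1}\bigg|\big(\mathbb E_f\|Kf\|^2\big)^{1/2}-\Big(\frac1N\sum_{i=1}^N\|Kf_i\|^2\Big)^{1/2}\bigg|,$$
where $K$ ranges over linear operators on $L^2$. The second depends only on the training noise. Let $G_J$ be the Fourier multiplier $(1+2^{-2Jd}\langle\xi\rangle^{2d})^{-1/2}$, and put
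$$\zeta=\sup_{J\ge1}\zeta_J,\qquad\zeta_J=\frac{2^{1-Jd}}N\sum_{i=1}^N\|G_JW_i\|^2.$$
We also write $e_J=N^{-1}\sum_i\|f_i-P_Jf_i\|^2$.

**Proposition 2** (Error decomposition). *We have $\mathbb E\zeta^2\le C$. For $T\in\mathcal T$, almost surely and simultaneously for all $J\ge1$, $b\ge0$ and $F\in\mathcal S_{J,b}$,*
$$\mathcal R(F)\le C\Big(\mathcal R_N(F)+(1+\zeta)v_{J,b}+4^{J(b-\beta)_+}\Delta^2\Big),$$
*with $C$ independent of $b$.*

**Proposition 3** (Approximation error). *For $T\in\mathcal T$ and $J\ge1$ there is $F_J^*\in\mathcal S_{J,\beta}$ with $\mathcal R_N(F_J^*)\le e_J+\zeta v_{J,\beta}$. For $T\in\mathcal T_0$, it can be taken in $\mathcal S^{\rm c}_{J,\beta}$.*

**Proposition 4** (Uniform deviation). *For every $\Pi$ on $\mathcal C^s_L$ we have $\mathbb E\Delta^2\le Cr_N$.*

Proposition 4 takes the place of the entropy bound in [9]. It does not involve the network, which is why the number of trainable parameters does not enter the rate.

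*Proof of Theorem 1.* Proposition 3 gives $\mathcal R_N(\hat F)\le e_J+\zeta v_{J,\beta}+\rho$. Insert this in Proposition 2 and take expectations. By (6) and Proposition 4,
$$\mathbb E\mathcal R(\hat F)\le C\big(2^{-2Js}+\sigma^22^{J(2\beta+d)}+r_N+\rho\big).$$
The choice of $J$ balances the first two terms. □

*Proof of Theorem 2.* By (10) and Proposition 3, for every $J\ge1$,
$$\mathcal R_N(\hat F)+v_{\hat J,\hat b}\le e_J+(2+\zeta)v_{J,\beta}. \tag{11}$$
The output of $\hat F$ lies in $V_{\hat J}$, so $\mathcal R_N(\hat F)\ge e_{\hat J}$. Taking $J=\hat J$ in (11) therefore gives $v_{\hat J,\hat b}\le(2+\zeta)v_{\hat J,\beta}$, and hence
$$4^{\hat J(\hat b-\beta)_+}\le2+\zeta.$$
Proposition 2 and (11) now give, for every deterministic $J$,
$$\mathcal R(\hat F)\le C(2+\zeta)^2\big(e_J+v_{J,\beta}+\Delta^2\big).$$
Since $\zeta$ is independent of $(e_J,\Delta)$, taking expectations proves the claim. The choice of $J$ in Theorem 1 yields (5). □

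## 3. Conclusion and outlook

With arbitrary training distributions, the minimax risk over $\mathcal T$ separates into two terms. The ill-posedness enters only the exponent of the noise level. The training term is determined by the signal class, and it is parametric as soon as $s>d/2$. Stable SU-nets attain both terms adaptively. At noise levels polynomial in $1/N$, knowing that the operator belongs to a class $\mathcal T_0$ with slack gains at most logarithmic factors.

Three questions remain. We have not determined the logarithmic factor on $\mathcal T_0$ for $s\le d/2$. Our thresholds are confined to the scale of the noise, so the argument does not cover strongly nonlinear networks. Finally, as in [9], we do not analyze algorithms for training all filters jointly, although Remark 1 gives a convex alternative with the same guarantee.

## 4. Proofs

### 4.1. Proof of Proposition 2

Let $F^0$ be the network $F$ with all thresholds set to zero. It is a linear map.

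**Lemma 2.** *For $F\in\mathcal S_{J,b}$, $T\in\mathcal T$ and $y\in H^{-d}$,*
$$\|F(y)-F^0y\|^2\le Cv_{J,b},\qquad\|F^0T\|\le a_2A2^{J(b-\beta)_+},\qquad\sigma^2\|F^0y\|^2\le v_{J,b}\,2^{1-Jd}\|G_Jy\|^2.$$

*Proof.* By induction on the level, property 2 shows that the whole contracting path,
$$c^{J,0}\mapsto\big(c^{0,0},(c^{j,e})_{j,\,e\ne0}\big),$$
is an $\ell^2$ contraction. So is the whole expanding path. The last layer is a contraction into $L^2$.

Another induction shows that $c^{j,e}$ is supported in $[-S,2^j+S]^d$. It therefore has at most $C2^{jd}$ nonzero entries, and thresholding changes each by at most $\tau_j$. Hence $\|F(y)-F^0y\|^2\le C\sum_j2^{jd}\tau_j^2$, which gives the first bound.

Write $h_z=\sum z_k\psi_k$. Since all layers after the first are contractions,
$$\|F^0y\|\le\sup_{|z|\le1}\langle y,h_z\rangle.$$
For $|z|\le1$, property (i) and (7) give
$$\|T^*h_z\|\le a_2\|h_z\|_{H^{-\beta}}\le a_2A2^{J(b-\beta)_+}.$$
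This proves the second bound. Moreover, by (7),
$$\|G_J^{-1}h_z\|^2=\|h_z\|^2+2^{-2Jd}\|h_z\|_{H^d}^2\le2A^24^{Jb}.$$
The third bound follows from $\langle y,h_z\rangle=\langle G_Jy,G_J^{-1}h_z\rangle$. □

*Proof of Proposition 2.* The Gaussian vector $G_JW$ has a covariance operator $\Omega_J$ with $\|\Omega_J\|\le1$ and
$$\operatorname{tr}\Omega_J=\frac{|\mathbb M|}{(2\pi)^d}\int\frac{d\xi}{1+2^{-2Jd}\langle\xi\rangle^{2d}}\le C2^{Jd}.$$
Thus $\mathbb E\zeta_J\le C$. Also $\operatorname{Var}\|G_JW\|^2=2\operatorname{tr}\Omega_J^2\le C2^{Jd}$, so $\operatorname{Var}\zeta_J\le C2^{-Jd}$. Consequently
$$\mathbb E\zeta^2\le2\sup_J(\mathbb E\zeta_J)^2+2\sum_J\operatorname{Var}\zeta_J\le C.$$

Now put $K=F^0T-I$. By Lemma 2, $\|K\|\le C2^{J(b-\beta)_+}$. We have
$$F(Y)-f=Kf+\sigma F^0W+\big(F(Y)-F^0Y\big),$$
and the same identity holds for each training pair. Lemma 2 and the triangle inequality give
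$$\mathcal R(F)\le3\,\mathbb E_f\|Kf\|^2+Cv_{J,b},\qquad\frac1N\sum_i\|Kf_i\|^2\le3\mathcal R_N(F)+C(1+\zeta)v_{J,b}.$$
By the definition of $\Delta$,
$$\mathbb E_f\|Kf\|^2\le\frac2N\sum_i\|Kf_i\|^2+2\|K\|^2\Delta^2.$$
Combining the three inequalities proves the claim. □

### 4.2. Approximation properties

*Proof of Proposition 3.* We use the construction of [9] with zero thresholds. Take the family in (8) as first layer, convolutional if $T\in\mathcal T_0$, and the Daubechies filters in both paths. Each analysis step is then unitary on $\ell^2$, and the corresponding synthesis step is its inverse. The network belongs to $\mathcal S_{J,\beta}$ and equals
$$F_J^*(y)=\sum_{k\in\Gamma_J}\langle y,\psi_k\rangle\varphi_{J,k}.$$
By (8),
$$F_J^*(Y_i)-f_i=(P_Jf_i-f_i)+\sigma F_J^*W_i.$$
The two summands are orthogonal, so the third bound of Lemma 2 finishes the proof. □

### 4.3. Uniform deviation bounds

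*Proof of Proposition 4.* Put $\alpha=2s/d$.

**Step 1: reduction to dimension $N$.** The nested spaces $V_0+\dots+V_j$ have dimension at most $2^{jd+1}$. Choose an orthonormal sequence adapted to them, and let $x_k$ be the coordinates of $f$ in it. By (6), $f$ lies in its closed span, and after dividing $f$ by a constant we may assume that
$$\sum_{k\ge m}x_k^2\le m^{-\alpha}\qquad\text{for all }m\ge1. \tag{12}$$
Deleting the coordinates with $k>N$ changes $\Delta$ by at most $2N^{-\alpha/2}$, and $N^{-\alpha}\le r_N$. It thus suffices to consider a random vector $x\in\mathbb R^N$ satisfying (12), with independent copies $x^{(1)},\dots,x^{(N)}$.

**Step 2: removing the supremum.** Let
$$\Sigma=\mathbb Exx^\top,\qquad X=\frac1N\sum_ix^{(i)}x^{(i)\top}-\Sigma.$$
The vectors lie in the range of $\Sigma$ almost surely. In this step we work in an eigenbasis of that range, with eigenvalues $\lambda_k>0$, and write $\tilde x_k$ for the coordinates of $x$. Define $Z_{kl}=X_{kl}/(\lambda_k+\lambda_l)$, so that $X=Z\Sigma+\Sigma Z$.

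For $\|K\|\le1$, let $q=\mathbb E\|Kx\|^2$ and let $\hat q$ be its empirical version. Then
$$|\hat q-q|=2\big|\langle KZ\Sigma^{1/2},K\Sigma^{1/2}\rangle_{\rm HS}\big|\le2\|Z\Sigma^{1/2}\|_{\rm HS}\sqrt q.$$
It follows that $|\sqrt{\hat q}-\sqrt q|\le2\|Z\Sigma^{1/2}\|_{\rm HS}$, including when $q=0$. Symmetrizing in $k$ and $l$ gives
$$\Delta^2\le4\sum_{k,l}\frac{\lambda_lX_{kl}^2}{(\lambda_k+\lambda_l)^2}=2\sum_{k,l}\frac{X_{kl}^2}{\lambda_k+\lambda_l}.$$
We have $\mathbb EX_{kl}^2\le N^{-1}\mathbb E\tilde x_k^2\tilde x_l^2$, and
$$\frac1{\lambda_k+\lambda_l}=\int_0^\infty e^{-t\lambda_k}e^{-t\lambda_l}\,dt\le\int_0^\infty\frac{dt}{(1+t\lambda_k)(1+t\lambda_l)}.$$
Put $M_t=(I+t\Sigma)^{-1}$ and $u_t=\langle x,M_tx\rangle\in[0,1]$. We obtain
$$\mathbb E\Delta^2\le\frac2N\int_0^\infty\mathbb Eu_t^2\,dt. \tag{13}$$

**Step 3: a potential at each scale.** We return to the coordinates of (12). Fix $1\le m\le N$. Let $\pi:\mathbb R^N\to\mathbb R^m$ retain the first $m$ coordinates, and put $\bar x=\pi^\top\pi x$. Let $D$ be the diagonal $m\times m$ matrix with entries $D_k=(k/m)^{\alpha+1}$, and set $D_0=0$. Summation by parts and (12) give
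$$\langle\pi x,D\pi x\rangle\le\sum_{k=1}^m(D_k-D_{k-1})k^{-\alpha}\le(\alpha+1)m^{-\alpha}.$$

Consider $H_t=D+\pi M_t\pi^\top$. Since $\frac d{dt}M_t=-M_t\Sigma M_t$,
$$-\frac d{dt}\log\det H_t=\mathbb E\langle\pi M_tx,H_t^{-1}\pi M_tx\rangle\ge\mathbb E\frac{\langle\bar x,M_tx\rangle^2}{(\alpha+1)m^{-\alpha}+\langle\bar x,M_t\bar x\rangle}.$$
The inequality is the Cauchy–Schwarz bound $\langle p,z\rangle^2\le\langle p,H_tp\rangle\langle z,H_t^{-1}z\rangle$ with $p=\pi x$ and $z=\pi M_tx$.

We have $H_0=D+I$ and $H_t\succeq D$. The total decrease of $\log\det H_t$ is therefore at most
$$\sum_{k=1}^m\log(1+D_k^{-1})\le m\log2+(\alpha+1)\log\frac{m^m}{m!}\le(\alpha+2)m.$$
Hence
$$\int_0^\infty\mathbb E\frac{\langle\bar x,M_tx\rangle^2}{(\alpha+1)m^{-\alpha}+\langle\bar x,M_t\bar x\rangle}\,dt\le(\alpha+2)m. \tag{14}$$

Suppose that $u_t\ge4m^{-\alpha}$. Then $|M_t^{1/2}(x-\bar x)|\le m^{-\alpha/2}\le\sqrt{u_t}/2$. This gives $\langle\bar x,M_tx\rangle\ge u_t/2$ and $\langle\bar x,M_t\bar x\rangle\le9u_t/4$, so the fraction in (14) is at least $u_t/(\alpha+10)$. Thus
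$$\int_0^\infty\mathbb E\big[u_t\mathbf 1\{u_t\ge4m^{-\alpha}\}\big]\,dt\le Cm,\qquad1\le m\le N. \tag{15}$$

For $m=N$ we have $\bar x=x$. On the event $\{u_t<4N^{-\alpha}\}$, the fraction is then at least $N^\alpha u_t^2/(\alpha+5)$. Thus
$$\int_0^\infty\mathbb E\big[u_t^2\mathbf 1\{u_t<4N^{-\alpha}\}\big]\,dt\le CN^{1-\alpha}. \tag{16}$$

**Step 4: summing over scales.** For $4N^{-\alpha}\le u\le1$, telescoping gives
$$u\le4N^{-\alpha}+4\sum_{m=2}^N\big((m-1)^{-\alpha}-m^{-\alpha}\big)\mathbf 1\{u\ge4m^{-\alpha}\}.$$
Multiply by $u$, apply (15), and add (16). This yields
$$\int_0^\infty\mathbb Eu_t^2\,dt\le C\Big[N^{1-\alpha}+\sum_{m=2}^Nm\big((m-1)^{-\alpha}-m^{-\alpha}\big)\Big]=C\Big[1+\sum_{m=1}^{N-1}m^{-\alpha}\Big]\le2CNr_N.$$
Together with (13), this proves the proposition. □

### 4.4. Lower bounds

We use Assouad's method [20, Chapter 2] in the following form. Consider two Gaussian experiments with noise level $\sigma$ whose means are at distance at most $\sigma$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator $\hat x$ of Hilbert space valued targets $x^\pm$ therefore satisfies
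$$\tfrac12\mathbb E_+\|\hat x-x^+\|^2+\tfrac12\mathbb E_-\|\hat x-x^-\|^2\ge\tfrac18\|x^+-x^-\|^2. \tag{17}$$

**Lemma 3** (Unseen signals). *Let $n\le N$. For $k\le n$, let $f_k^\pm\in\mathcal C^s_L$ and $y_k\in L^2$. Suppose that operators $T_\omega\in\mathcal U$, indexed by $\omega\in\{\pm1\}^n$, satisfy*
$$\|T_\omega f_k^{\omega_k}-y_k\|\le\frac{\sigma}{2\sqrt{N+1}}\qquad\text{for all }\omega\text{ and }k.$$
*Then $\mathcal R^*(\mathcal U)\ge(32N)^{-1}\sum_k\|f_k^+-f_k^-\|^2$.*

*Proof.* Draw $\omega$ uniformly and use the operator $T_\omega$. Give each of the $N+1$ signals an independent label. The label equals $k\in\{1,\dots,n\}$ with probability $1/(2N)$, and then the signal is $f_k^{\omega_k}$. Otherwise the label and the signal are zero.

Consider the event that the test label is $k$ and no training label is $k$. Its probability is $(2N)^{-1}(1-(2N)^{-1})^N\ge1/(4N)$. On this event, condition on all labels and on $(\omega_l)_{l\ne k}$. The training signals then do not depend on $\omega_k$. Changing $\omega_k$ moves each of the $N+1$ observation means by at most $\sigma/\sqrt{N+1}$, so (17) applies. Summing over the disjoint events proves the claim. □

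Fix $T_0\in\mathcal T_0$. For all $j$ from some $j_0$ on, we can choose $n_j=2^{(j-1)d}$ mother wavelets $\theta_{j,k}$ of level $j$ that are supported in $Q$. Bounded overlap and the vanishing moments give, respectively,
$$\Big\|\sum_kz_k\theta_{j,k}\Big\|_{C^s}\le C2^{j(s+d/2)}\max_k|z_k|,\qquad\|\theta_{j,k}\|_{H^{-\beta}}\le C2^{-j\beta}. \tag{18}$$

*Proof of Theorem 3(b).* Apply Lemma 3 with $n=1$, $T_\pm=\pm T_0$ and $f_1^\pm=\pm g$, for a fixed nonzero $g\in\mathcal C^s_L$. This gives the term $c/N$.

The noise term follows from the classical argument. Let $j\ge j_0$ be minimal with $2^{-j(s+\beta+d/2)}\le\sigma$. Let $\Pi$ be the law of $\mu\sum_k\varepsilon_k\theta_{j,k}$, where the $\varepsilon_k$ are independent uniform signs and $\mu=c2^{-j(s+d/2)}$. By duality, (9) with $t=\beta$ gives $\|T_0g\|\le a_2\|g\|_{H^{-\beta}}$. For small $c$, (18) thus shows that $\Pi$ is supported in $\mathcal C^s_L$ and that $2\mu\|T_0\theta_{j,k}\|\le\sigma$.

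For this fixed pair $(T_0,\Pi)$, the training data are independent of $(f,Y)$. Apply (17) to each coefficient, conditionally on the other signs. By Bessel's inequality, the risk is at least
$$n_j\mu^2/2\ge c\,\sigma^{4s/(2s+2\beta+d)}.\qquad\square$$

*Proof of Theorem 3(a).* The noise term follows from (b) and Lemma 1.

For the training term, apply a normalized Hadamard matrix of order $n_j$ to $(\theta_{j,k})_k$ at each level $j\ge j_0$. List the resulting orthonormal functions by increasing level as $w_1,w_2,\dots$. The level $j(l)$ of $w_l$ satisfies $2^{j(l)d}\le Cl$. Hence $\|w_l\|_{C^s}\le Cl^{s/d}$ by (18), and
$$f_l^\pm=\pm c\,l^{-s/d}w_l\in\mathcal C^s_L.$$
Let $O_\omega$ multiply $w_l$ by $\omega_l$ for $l\le N$, and act as the identity on the orthogonal complement. Put $T_\omega=T_0O_\omega$.

We check that $T_\omega\in\mathcal T$. Property (i) holds because $O_\omega$ is orthogonal. For (ii), fix $J$. If $j(l)\ge J$, then $w_l\perp V_J$. If $j(l)<J$, the refinement equations express $w_l$ through functions $\varphi_{J,k}$ supported in $Q$, so $w_l\in V_J$. Therefore
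$$O_\omega\varphi_{J,k}=\sum_{k'\in\Gamma_J}o_{kk'}\varphi_{J,k'}\qquad(k\in\Gamma_J)$$
for an orthogonal matrix $(o_{kk'})$. If $\psi_{J,k}$ are the vaguelettes of $T_0$, the family $\psi_k^\omega=\sum_{k'}o_{kk'}\psi_{J,k'}$ is $(J,\beta)$-stable. It satisfies
$$\langle T_\omega g,\psi_k^\omega\rangle=\langle O_\omega g,O_\omega\varphi_{J,k}\rangle=\langle g,\varphi_{J,k}\rangle,$$
which proves (ii).

Finally, $T_\omega f_l^{\omega_l}=T_0f_l^+$ does not depend on $\omega$. Lemma 3 gives
$$\mathcal R^*(\mathcal T)\ge\frac cN\sum_{l\le N}l^{-2s/d}=c\,r_N.\qquad\square$$

*Proof of Theorem 3(c).* Let $T_0$ be an operator with slack, and assume without loss of generality that $\delta\le1/8$. We perturb its inverse by compactly supported kernels that occupy almost disjoint frequency bands.

**A cutoff function.** We use the classical construction by repeated convolution [13, Section 1.3]. For an even integer $m\ge d+3$, let $\chi$ be the density of $(\delta/m)(U_1+\dots+U_m)$, where the $U_i$ are independent and uniform on $[-1,1]^d$. It is supported in $[-\delta,\delta]^d$. Its Fourier transform is a product of $m$-th powers of sinc functions, so
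$$0\le\hat\chi(\xi)\le\min\Big\{1,\Big(\frac m{\delta|\xi|_\infty}\Big)^m\Big\}.$$
Also $\hat\chi(\xi)\ge\cos1>1/2$ for $|\xi|_1\le1$.

Put $w=4m/\delta$. If $z_0\in w\mathbb Z^d$ is nearest to $\xi$, then $\hat\chi(\xi-z_0-wl)\le(2|l|_\infty)^{-m}$ for $l\in\mathbb Z^d\setminus\{0\}$. Consequently, for all $\xi$ and all $z\in w\mathbb Z^d$,
$$\sum_{z'\in w\mathbb Z^d}\hat\chi(\xi-z')\le C_d,\qquad\hat\chi(\xi-z)\sum_{z'\in w\mathbb Z^d\setminus\{z\}}\hat\chi(\xi-z')\le C_d2^{-m}. \tag{19}$$
Here and below, constants do not depend on $m$.

**The operators.** Let $q=\lfloor N^{1/d}\rfloor$ and $n=q^d\in[2^{-d}N,N]$. Let $\xi_1,\dots,\xi_n$ enumerate $w\{1,\dots,q\}^d$. Let $B_k$ be convolution with $2\eta\chi(x)\cos(\xi_k\cdot x)$, whose symbol is
$$\eta\big[\hat\chi(\xi-\xi_k)+\hat\chi(\xi+\xi_k)\big].$$
Put $B_\omega=\sum_k\omega_kB_k$ and $T_\omega=T_0(I+B_\omega)^{-1}$.

By (19), $B_\omega$ has norm at most $C_d\eta$ on every $H^t$. For a sufficiently small fixed $\eta\in(0,1/2)$, the slack ensures that $T_\omega$ satisfies (9). The operator $B_\omega$ is self-adjoint and commutes with $T_0^*$. Hence the vaguelettes of $T_\omega$ are $(I+B_\omega)\psi_{J,k}$, and they are supported in $\mathbb M'+[-\delta,\delta]^d\subset\mathbb M$. Thus $T_\omega\in\mathcal T_0$.

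**The signals.** Fix a smooth probability density $\chi_0$ supported in $[1/4,3/4]^d$, and put
$$g_k(x)=\mu\,(\chi*\chi_0)(x)\cos(\xi_k\cdot x),\qquad f_k^\pm=(I\pm B_k)g_k,\qquad\mu=c(wq)^{-s}.$$
The functions $f_k^\pm$ are supported in $Q$. The derivatives of $\chi*\chi_0$ are bounded uniformly in $m$, and the kernel of $B_k$ has $L^1$ norm at most one. So $f_k^\pm\in\mathcal C^s_L$ for small $c$.

We have
$$\hat g_k(\xi)=\tfrac\mu2\big[(\hat\chi\hat\chi_0)(\xi-\xi_k)+(\hat\chi\hat\chi_0)(\xi+\xi_k)\big].$$
Plancherel's theorem and (19) therefore give
$$\|T_\omega f_k^{\omega_k}-T_0g_k\|=\Big\|T_\omega\sum_{l\ne k}\omega_lB_lg_k\Big\|\le C2^{-m}.$$
We can choose $m\le C\log(eN/\sigma)$ so that the right-hand side is at most $\sigma/(2\sqrt{N+1})$.

**Separation.** On the set $|\xi-\xi_k|_1\le1$, the symbol of $B_k$ is at least $\eta/2$. On the same set, $|\hat\chi_0(\xi-\xi_k)|\ge\cos1$ and $\hat\chi(\xi+\xi_k)\le4^{-m}$, so
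$$|\hat g_k(\xi)|\ge\tfrac\mu2\big(\tfrac14-4^{-m}\big)\ge\mu/16.$$
Hence $\|f_k^+-f_k^-\|=2\|B_kg_k\|\ge c\mu$. Lemma 3 gives
$$\mathcal R^*(\mathcal T_0)\ge c\,n\mu^2/N\ge c\,m^{-2s}N^{-2s/d},$$
as claimed. □

### 4.5. Instability without the constraint

*Proof of Proposition 1.* In this proof $\varphi$ is the wavelet prescribed in [9]. For the given parameters and large $N$, that paper takes $J=\lceil\log_2N/(4s+3)\rceil$ and a wavelet whose support has length $12J+1$. It allows all filters with $12J+1$ components and $\ell^2$ norm at most one, and all thresholds up to $\sigma\log N$. The first layer $\psi_k=\varphi_{J,k}$ is admissible [9, Example 3].

Let $\delta_0$ be the unit impulse and $j_1=\lceil J/2\rceil$. Define $F^\dagger\in\mathcal F_J$ with this first layer, the threshold $\tau_1=\sigma\log N$, and the following filters:

- $\gamma^{j,0}=\delta_0$ for $2\le j<J$, and $\gamma^{1,1}=\tilde\gamma^{1,1}=\delta_0$;
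- $\tilde\gamma^{j,0}=\delta_0$ for $2\le j<j_1$;
- $\tilde\gamma^{j,0}$ has all $12J+1$ components equal to $(12J+1)^{-1/2}$ for $j_1\le j<J$.

All other filters and thresholds are zero. The network reads only $\langle y,\varphi_{J,0}\rangle$ and $\langle y,\varphi_{J,2^{J-1}}\rangle$, and it thresholds both at $\sigma\log N$.

Fix $g\in\mathcal C^s_L$ that vanishes near $0$ and equals a constant $c_0>0$ near $1/2$. Let $\Pi_N$ give mass $1/N$ to $g$ and the remaining mass to the zero function. With probability tending to $e^{-1}$, all training signals are zero and all $2N$ coefficients read by $F^\dagger$ lie below the threshold. On this event $\mathcal R_N(F^\dagger)=0$, so $F^\dagger$ is an exact minimizer, and we set $\hat F=F^\dagger$. Off this event we choose any approximately trained network.

Suppose that the test signal is $g$. The first coefficient is pure noise, while the second has mean $c_02^{-J/2}\gg\sigma\log N$. With probability tending to one, the first is set to zero and the second is at least $c_02^{-J/2}/2$ after thresholding.

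Each upsampled convolution multiplies the sum of the entries by the sum of its filter. The entries stay within spatial distance $O(J2^{-j_1})$ of $1/2$, so boundary conventions play no role. By the Cauchy–Schwarz inequality,
$$\|F^\dagger(Y)\|\ge2^{-J/2}\sum_k\bar c^{J,0}_k\ge\frac{c_0}2\,2^{-J}(12J+1)^{\lfloor J/2\rfloor/2}.$$
Since $J\asymp\log N$, this grows faster than any power of $N$. The events considered have joint probability at least $c/N$, so the expected risk diverges. □

## References

[1] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti and M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. *NeurIPS*, 2021.

[2] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 2001.

[3] A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113, 1999.

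[4] R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.

[5] N. Buskulic, L. Calatroni, L. Rosasco and S. Villa. On the sample complexity of learning for blind inverse problems. arXiv:2512.23405.

[6] L. Cavalier and N. W. Hengartner. Adaptive estimation for inverse problems with noisy operators. *Inverse Problems* 21, 2005.

[7] J. Chen and D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913.

[8] M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin and N. Usunier. Parseval networks: improving robustness to adversarial examples. *ICML*, 2017.

[9] M. del Álamo. Deep learning for inverse problems with unknown operator. *Electron. J. Stat.* 17, 723–768, 2023. arXiv:2108.02744.

[10] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.* 2, 1995.

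[11] S. Efromovich and V. Koltchinskii. On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* 47, 2001.

[12] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[14] M. Hoffmann and M. Reiß. Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* 36, 2008.

[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[16] O. Ronneberger, P. Fischer and T. Brox. U-Net: convolutional networks for biomedical image segmentation. *MICCAI*, 2015. (The architecture that SU-nets simplify.)

[17] E. Magnani, E. De Vito, P. Hennig and L. Rosasco. Learning convolution operators on compact Abelian groups. arXiv:2501.05279.

[18] L. Ratti. Learned reconstruction methods for inverse problems: sample error estimates. arXiv:2312.14078.

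[19] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
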